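# The complexity of mining block-preserving graph patterns: a trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamasaki et al. (2009) introduced block preserving graph patterns (bp-graph patterns) and enumerated the frequent ones of an outerplanar database in incremental polynomial time. We ask for which graph classes efficient enumeration is possible, and give the answer for every class $\mathcal C$ closed under topological minors. If $\mathcal C$ omits some subcubic graph, the frequent patterns can be enumerated with polynomial delay. If $\mathcal C$ contains all subcubic graphs but not all graphs, matching is NP-hard, and yet the frequent patterns can be enumerated in incremental quasi-polynomial time. Under the Exponential Time Hypothesis (ETH), such a class admits neither output polynomial time nor subexponential delay. For subcubic graphs our bounds meet at $2^{\Theta(\log^2 s)}$, where $s$ is the input size plus the number of output patterns. For the class of all graphs, ETH excludes even output quasi-polynomial time. The quasi-polynomial algorithm rests on a lower bound for the number of inequivalent subsets of an arbitrary set of points under a permutation group.

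**Keywords** Graph mining · Graph-structured pattern · Enumeration complexity · List isomorphism · Topological minor

## 1 Introduction

A database of graphs, such as a collection of molecules, is often summarized by the patterns that occur in many of its members. There may be exponentially many such patterns, so the cost of mining is measured against input and output together. Frequent connected subgraphs cannot be enumerated in output polynomial time unless P = NP (Horváth et al. 2007). For bounded treewidth, however, Horváth and Ramon (2010) enumerated them in incremental polynomial time, although subgraph isomorphism remains NP-complete there. Thus the complexity of matching does not settle the complexity of mining. Welke (2020) surveys this subject.

Yamasaki et al. (2009) proposed *bp-graph patterns*, in which blocks must occur exactly and the connections between blocks may be variables. Their matching and learning algorithms work for general classes of blocks, provided that a certain isomorphism problem is tractable. Their mining algorithms are for outerplanar graphs, which cover 94.3% of the NCI database. The isomorphism problem in question is *list isomorphism*. It is NP-complete (Lubiw 1981), even for colored cubic graphs (Klavík et al. 2021). So the hypothesis of their framework fails for bounded degree, a restriction that all molecular graphs satisfy.

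In this paper we ask where frequent bp-graph patterns can be mined efficiently, whether or not they can be matched efficiently. Let $\mathcal C$ be the class of admissible blocks, and suppose that it is closed under topological minors. This covers every minor-closed class and every bound on the degree. Let $n$ be the input size, $N$ the number of frequent patterns, and $s=n+N$. We obtain three cases.

| Class $\mathcal C$ | Algorithm | Impossible under ETH |
|---|---|---|
| omits a subcubic graph | polynomial delay and space | |
| contains all subcubic graphs, but not all graphs | total time $2^{O(\log^3 s)}$ | total time $2^{o(\log^2 s)}$; delay $2^{o(n)}$ |
| all graphs | | total time $2^{s^{o(1)}}$ |

The algorithm in the second row is incremental. For subcubic graphs it takes time $2^{O(\log^2 s)}$, which matches the lower bound.

The second row is our main contribution. Its idea is that a pattern which is hard to match has many non-isomorphic subpatterns. These are output before the pattern is tested, and they pay for the test. To prove this we must count the subsets of the cutpoints of a block up to automorphisms of the block. Babai and Pyber (1994) proved that a permutation group without large alternating composition factors has exponentially many orbits on the subsets of its whole domain. The set of cutpoints need not be invariant, so we prove a bound for arbitrary sets of points. A separator theorem of Grohe et al. (2023) then carries the bound to all graphs with an excluded topological minor.

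The first row needs list isomorphism for graphs with an excluded minor. Klavík et al. (2021) solved the cases of bounded genus and bounded treewidth. They left excluded minors open and suggested using Grohe's treelike decompositions. We follow that suggestion, using the ordered decompositions of Grohe (2017).

Section 2 defines the problem. Section 3 gives a matching algorithm, and Sect. 4 proves the counting results that control its running time. Section 5 presents the enumeration algorithms. Section 6 proves the lower bounds and the classification, and Sect. 7 states what remains open.

## 2 Frequent bp-graph patterns

Graphs are finite and simple, with labels on vertices and edges. Isomorphisms preserve labels, while minors and membership in a graph class ignore them. A graph is *subcubic* if its maximum degree is at most 3. It is *$h$-restricted* if it contains no subdivision of $K_h$, where $h\ge4$ is always a constant. For a vertex set $Z$, we write $\partial Z$ for the set of vertices outside $Z$ with a neighbor in $Z$. Components are identified with their vertex sets, and $\log$ has base 2.

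A *block* is a maximal biconnected subgraph with at least three vertices. Blocks and bridges are called *bicomponents*. We write $\mathcal G[\mathcal C]$ for the set of connected graphs whose blocks all belong to $\mathcal C$.

**Definition 1** (Yamasaki et al. 2009) A *bp-graph pattern* is a connected graph in which some bridges are replaced by *bridge variables* and some vertices carry *terminal variables*. The two ends of a bridge variable, or the vertex of a terminal variable, are its *ports*. A substitution replaces each variable, independently, by a connected graph. It identifies the ports with distinct vertices of that graph having the same labels. A pattern $p$ *matches* $G$ if some substitution turns $p$ into a graph isomorphic to $G$.

As in the mining problem of Yamasaki et al. (2009, Sect. 5), **every vertex of a pattern carries a terminal variable**. Bridge variables count as bicomponents. We ignore the names of variables and the order of their ports, which do not affect matching.

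**Frequent BP-Graph Pattern Problem for $\mathcal C$ (FBP$[\mathcal C]$)**
**Input:** A nonempty finite set $S\subset\mathcal G[\mathcal C]$ and a threshold $0<t\le 1$.
**Output:** Each pattern that matches at least $t|S|$ members of $S$, once up to isomorphism.

These patterns are called *frequent*. Let $n\ge2$ be the total number of vertices and edges in $S$, let $N$ be the number of frequent patterns, and let $s=n+N$. We assume that the labels and $t|S|$ are positive integers not exceeding $n$. An algorithm has *incremental time* $T(x)$ if, for every $j$, it has output $j$ patterns or halted within $T(n+j)$ steps. Its *delay* is the longest time that it runs without producing an output.

An *extension of $p$ at a vertex $u$* is obtained by attaching one new bicomponent at $u$. This bicomponent is a bridge or a bridge variable with labels occurring in $S$, or a copy of a block of a graph in $S$.

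**Proposition 1** *Every vertex, and every connected union of bicomponents, of a frequent pattern is a frequent pattern. Every frequent pattern with more than one vertex is an extension of a frequent pattern.*

*Proof* Each omitted part hangs from a single remaining vertex, whose terminal variable absorbs it. For the second statement, remove a bicomponent at a leaf of the block-cutpoint tree, keeping its cutpoint, or any one of its vertices if it has none. A block of a pattern remains a block after substitution, so the removed bicomponent has an allowed form. □

**Proposition 2** (Grohe and Marx 2015) *For fixed $h$, one can compute in polynomial time a canonical string for each $h$-restricted graph. Two such graphs are isomorphic exactly when their strings are equal.*

This applies to labeled graphs and to patterns. Subdivide each edge and bridge variable, and encode the kind and label of every vertex by a number of pendant vertices. These operations create no subdivision of $K_h$. Note also that a graph is $h$-restricted whenever its blocks are.

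## 3 A pattern matching algorithm

### 3.1 General framework

Yamasaki et al. reduce matching to Block Isomorphism with Vertex Correspondence Sets. We state this problem so that the constrained vertices are visible.

**List Isomorphism**
**Input:** Connected graphs $b$ and $B$, a set $X\subseteq V(b)$, and lists $L(x)\subseteq V(B)$ for $x\in X$.
**Problem:** Is there an isomorphism $\varphi:b\to B$ with $\varphi(x)\in L(x)$ for all $x\in X$?

**Lemma 1** *Let $r$ be a vertex of a pattern $p$. One can decide whether $p$ matches $G$ in polynomial time, using calls to List Isomorphism in which $b$ is a block of $p$, $B$ is a block of $G$, and every member of $X$ is $r$ or a cutpoint of $p$.*

*Proof* We inspect the algorithm of Yamasaki et al. (2009, Lemmas 1–5). Root $p$ at $r$, and try every root of $G$. A descendant of $u$ is a vertex all of whose paths to the root contain $u$. A bicomponent is *below* $u$ if it contains $u$ and consists of descendants of $u$. Write $u\preceq v$ if the pattern on the descendants of $u$ matches the graph on the descendants of $v$, with $u$ sent to $v$.

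Since every vertex carries a terminal variable, their recursion reads as follows. We have $u\preceq v$ exactly when $u$ and $v$ have the same label and there is an injection $b\mapsto B$ from the bicomponents below $u$ to those below $v$ such that each pair satisfies one of these conditions.

1. $b=uu'$ and $B=vv'$ are bridges with the same label, and $u'\preceq v'$.
2. $b=uu'$ is a bridge variable, and $u'\preceq w$ for a descendant $w$ of a vertex of $B-v$.
3. $b$ and $B$ are blocks, and some isomorphism $\varphi:b\to B$ satisfies $\varphi(u)=v$ and $w\preceq\varphi(w)$ for all $w\ne u$.

The relation is computed bottom-up by bipartite matching. Condition 3 is an instance of List Isomorphism, and $u$ is the root or a cutpoint. If $w$ is neither, then no bicomponent is below $w$. In that case $w\preceq\varphi(w)$ holds for every isomorphism, and $w$ needs no list. □

We solve List Isomorphism by cutting $b$ into parts until no part contains a constrained vertex.

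**Definition 2** Let $X\subseteq V(b)$, and let $\mathcal A$ be a family of subsets of $V(b)$. A nonempty connected set $Z\subseteq V(b)$ is *$(\mathcal A,X)$-reducible* if either

1. $Z\cap X=\emptyset$, or
2. some $A\in\mathcal A$ contains $\partial Z$ and meets $Z$, and every component of $b[Z\setminus A]$ is $(\mathcal A,X)$-reducible.

In the second case, each component of $b[Z\setminus A]$ is also a component of $b-A$. The next algorithm is a dynamic program over separators and components, in the manner of Bodlaender (1990) and Klavík et al. (2021).

**Lemma 2** *Suppose that we are given an instance of List Isomorphism with $h$-restricted $b$ and $B$, together with a set $R$ of injective partial maps from $V(b)$ to $V(B)$. There is an algorithm, polynomial in the instance size and $|R|$, that accepts only if a solution exists. It does accept if there are a solution $\varphi$ and a family $\mathcal A$ such that $V(b)$ is $(\mathcal A,X)$-reducible and $\varphi|_A\in R$ for all $A\in\mathcal A$.*

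*Proof* Keep only those maps in $R$ that are isomorphisms between induced subgraphs and respect the lists. A *piece* is the triple $(V(b),\emptyset,V(B))$, or a triple $(Z,\tau,Z')$ such that, for some $\rho\in R$,

- $Z$ is a component of $b-\operatorname{dom}\rho$,
- $Z'$ is a component of $B-\operatorname{im}\rho$, and
- $\tau=\rho|_{\partial Z}$ maps $\partial Z$ onto $\partial Z'$.

There are at most $1+|R||V(b)||V(B)|$ pieces. A piece is *good* if $\tau$ extends to a list-respecting isomorphism $b[Z\cup\partial Z]\to B[Z'\cup\partial Z']$.

Process the pieces in increasing order of $|Z|$. If $Z\cap X=\emptyset$, mark the piece if it is good. This is decided by Proposition 2, after giving each vertex of $\partial Z$ and its image a new individual label. If $Z\cap X\neq\emptyset$, mark the piece if some $\rho\in R$ satisfies the following conditions.

1. $\rho$ extends $\tau$, and $\rho(Z\cap\operatorname{dom}\rho)=Z'\cap\operatorname{im}\rho$.
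2. There is a bijection $W\mapsto W'$ from the components of $b[Z\setminus\operatorname{dom}\rho]$ to those of $B[Z'\setminus\operatorname{im}\rho]$ such that every $(W,\rho|_{\partial W},W')$ is an already marked piece.

Condition 2 is tested by bipartite matching. Accept if $(V(b),\emptyset,V(B))$ is marked.

Every marked piece is good, by induction. Indeed, combine the restriction of $\rho$ to $Z\cup\partial Z$ with the isomorphisms of the pieces in condition 2. The result is a list-respecting bijection onto $Z'\cup\partial Z'$. Every edge of $b[Z\cup\partial Z]$ lies within $\operatorname{dom}\rho$ or within some $W\cup\partial W$, and the corresponding statement holds in $B$. So the bijection is an isomorphism.

Conversely, let $\varphi$ and $\mathcal A$ be as in the statement. We show by induction on $|Z|$ that every piece $(Z,\varphi|_{\partial Z},\varphi(Z))$ with $Z$ reducible is marked. This is clear if $Z\cap X=\emptyset$. Otherwise take $A$ from Definition 2 and put $\rho=\varphi|_A$. Each component $W$ of $b[Z\setminus A]$ is a reducible component of $b-A$ and is smaller than $Z$. Hence $(W,\varphi|_{\partial W},\varphi(W))$ is a marked piece, and both conditions hold. □

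The algorithm does not need to know $\mathcal A$.

### 3.2 Blocks with an excluded minor

**Proposition 3** (Grohe 2017) *For fixed $h$, a polynomial time algorithm assigns to each connected $K_h$-minor-free graph $b$ a set $\mathcal B(b)$ of sequences of distinct vertices with the following properties. Every isomorphism $b\to B$ maps $\mathcal B(b)$ onto $\mathcal B(B)$. Moreover, $b$ has a tree decomposition in which every bag is the set of entries of a member of $\mathcal B(b)$.*

This is the form in which we use the Definable Structure Theorem (Grohe 2017, Chap. 17). That theorem says that classes with an excluded minor admit ordered treelike decompositions definable in inflationary fixed-point logic. Definability gives invariance and polynomial time computability, and $\mathcal B(b)$ is the set of ordered bags. A treelike decomposition yields a tree decomposition using only its own bags (Grohe 2017, Chap. 4).

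**Theorem 1** *If $\mathcal C$ excludes a minor, then matching a pattern against a graph in $\mathcal G[\mathcal C]$ takes polynomial time.*

*Proof* Let $K_h$ be excluded. A pattern with a $K_h$ minor matches no graph in $\mathcal G[\mathcal C]$, and can be rejected by a polynomial time minor test. Otherwise apply Lemmas 1 and 2. Let $R$ consist of the maps that send a sequence in $\mathcal B(b)$, entry by entry, to a sequence of the same length in $\mathcal B(B)$. Let $\mathcal A$ be the set of bags $\beta(y)$ of the tree decomposition in Proposition 3. Then $\varphi|_A\in R$ for every isomorphism $\varphi$ and every $A\in\mathcal A$.

It remains to show that $V(b)$ is reducible. Root the decomposition, and let $C_y$ be the union of the bags in the subtree at $y$. We show from the leaves upward that every connected $Z\subseteq C_y$ with $\partial Z\subseteq\beta(y)$ is reducible. A component $W$ of $b[Z\setminus\beta(y)]$ lies in $C_z\setminus\beta(y)$ for one child $z$ of $y$. Moreover, $\partial W\subseteq\beta(y)\cap C_z\subseteq\beta(z)$, so $W$ is reducible. If $Z$ meets $\beta(y)$, take $A=\beta(y)$. Otherwise $Z$ is itself such a component $W$. □

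## 4 Counting inequivalent subsets

Let a group $\Gamma$ act on a finite set $\Omega$, and let $X\subseteq\Omega$. Two subsets of $X$ are *equivalent* if an element of $\Gamma$ maps one onto the other. That element need not preserve $X$. We write $\nu(\Gamma,X)$ for the number of equivalence classes. In this section we show that small sets $A$ suffice in Definition 2 when $\nu(\operatorname{Aut}(b),X)$ is small.

### 4.1 Subtrees of a rooted tree

For a nonempty set $Y$ of leaves of a rooted tree $T$, let $T[Y]$ be the union of the paths from the root to $Y$. Let $a(T)$ be the number of isomorphism types of these rooted trees. Nodes with one child are retained. If they are suppressed, the count can be linear even for binary trees (Dossou-Olory and Boadi 2022).

**Lemma 3** *If $T$ has $k$ leaves and every node has at most $d\ge1$ children, then $1+a(T)\ge e^{k/(7d)}$.*

*Proof* Put $K=7d$. Define $f(x)=x$ for $0<x\le K$, and $f(x)=Ke^{x/K-1}$ for $x\ge K$. Since $1+f(k)\ge e^{k/K}$, it suffices to prove $a(T)\ge f(k)$. We use induction on the number of nodes. A single node has $a(T)=k=1$. A root with one child can be deleted without changing $a(T)$ or $k$.

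Suppose that the root has $i\ge2$ children. Among the subtrees at these children, let $T_2$ have the fewest leaves, and let $T_1$ be $T$ with $T_2$ removed. Their numbers of leaves satisfy $k_1\ge k_2$ and $k_1+k_2=k$. Put $a_1=a(T_1)$ and $a_2=a(T_2)$. We claim that
$$a(T)\ge a_1+a_2\max\{1,a_1/d\}. \tag{1}$$

The type of $T[Y]$ is the multiset of the types of its $i$ branches, where an absent branch has a special empty type. Allow $Y=\emptyset$ as well. Let $F$ be the set of the $a_2+1$ types arising from $T_2$. Let $\mathcal M$ be the set of the $a_1+1$ multisets, each of size $i-1$, arising from $T_1$. Then $a(T)+1=|\mathcal M+F|$, where $M+\sigma$ denotes $M$ with one more copy of $\sigma$.

For $0\le j<i$, let $\mathcal M_j$ consist of the members of $\mathcal M$ with exactly $j$ elements in $F$, counted with multiplicity. The sets $\mathcal M_j+F$ are pairwise disjoint. Give $(M,\sigma)\in\mathcal M_j\times F$ a weight equal to the multiplicity of $\sigma$ in $M+\sigma$. The total weight is $|\mathcal M_j|(|F|+j)$. Pairs with the same sum have distinct second entries, so their weights add up to at most $j+1$. Therefore
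$$|\mathcal M_j+F|\ge|\mathcal M_j|\,\frac{a_2+1+j}{j+1}\ge|\mathcal M_j|\Bigl(1+\frac{a_2}{i}\Bigr).$$
Summing over $j$ gives $a(T)\ge a_1+a_2(a_1+1)/i$. The root of $T_1[Y]$ can have any degree from $1$ to $i-1$, so $a_1+1\ge i$. Together with $i\le d$, this proves (1).

If $k\le K$, then (1) gives $a(T)\ge k_1+k_2=f(k)$. Suppose that $k>K$, so that $k_1>K/2$. By (1) and induction,
$$a(T)\ge f(k_1)\bigl(1+f(k_2)/d\bigr).$$
The derivative of $\ln f(x)$ is $1/\min\{x,K\}$. If $k_2\le K$, then convexity and $e^2<8$ give
$$f(k)/f(k_1)\le e^{2k_2/K}\le 1+7k_2/K=1+f(k_2)/d.$$
If $k_2>K$, then $f(k)/f(k_1)=e^{k_2/K}\le f(k_2)/d$. In both cases $a(T)\ge f(k)$. □

### 4.2 Permutation groups

A finite group is *$c$-bounded* if all its composition factors have order at most $c$. This property passes to subgroups, quotients and extensions.

**Proposition 4** (Babai et al. 1982) *For every $c$ there is a constant $\kappa\geq 1$ such that every primitive $c$-bounded permutation group of degree $m$ has order at most $m^{\kappa}$.*

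**Lemma 4** *Let $\Gamma$ act on $\Omega$, let $X\subseteq\Omega$, and put $\nu=\nu(\Gamma,X)$.*

1. *If $\Gamma$ is a 2-group, then $|X|\le14\ln\nu$.*
2. *If $\Gamma$ is $c$-bounded, then $|X|\le7\log(|\Omega|^{\kappa}\nu)\cdot\ln\nu$.*

*Proof* Equivalent sets have equivalent intersections with each orbit $O$. Hence $\nu\ge\prod_O\nu(\Gamma,X\cap O)$, and both statements follow by summation from the transitive case. Assume that $\Gamma$ is transitive. The cases $X=\emptyset$ and $|\Omega|=1$ are immediate, and we exclude them.

Choose a maximal chain of $\Gamma$-invariant partitions, from $\{\Omega\}$ to the partition into singletons. Their parts are the nodes of a rooted tree with leaf set $\Omega$, on which $\Gamma$ acts. By maximality, the stabilizer of each inner node acts primitively on its children. Let $T$ be the union of the paths from the root to $X$, and let $d$ be the largest number of children of a node in $T$. Equivalent subsets $Y$ give isomorphic trees $T[Y]$. So $\nu\ge1+a(T)$, and Lemma 3 yields
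$$|X|\le7d\ln\nu.$$

A nontrivial primitive 2-group has degree 2. Thus $d\le2$ in the first case.

In the second case, take a node with $d$ children in $T$, and choose one point of $X$ below each of them. Suppose that $\gamma\in\Gamma$ maps a nonempty set $Y$ of chosen points to a set of chosen points. Then $\gamma$ fixes the node, and $\gamma(Y)$ is determined by $Y$ and the permutation induced on the children. By Proposition 4, each equivalence class contains at most $|\Omega|^\kappa$ sets of chosen points. Hence $2^d\le|\Omega|^\kappa\nu$. □

### 4.3 Blocks with an excluded topological minor

The automorphism group of an $h$-restricted block may contain large symmetric groups, as $K_{2,m}$ shows. We isolate them behind small separators.

Given $U\subseteq V(b)$, start from the partition whose classes are the singletons of $U$ and the set $V(b)\setminus U$. Alternate two operations until neither changes the partition. The first is color refinement, which separates vertices having different numbers of neighbors in some class. The second splits every class of size at most $3h^3$ into singletons. Let $\operatorname{cl}(U)$ be the union of the final singleton classes.

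**Proposition 5** (Grohe et al. 2023; see Neuen 2022, Theorem 3.2) *If $b$ is $h$-restricted, then every component $W$ of $b-\operatorname{cl}(U)$ satisfies $|\partial W|<h$.*

We also need the following known property of this closure.

**Lemma 5** *Let $\Gamma$ be the pointwise stabilizer of $U$ in $\operatorname{Aut}(b)$. Then $\operatorname{cl}(U)$ is $\Gamma$-invariant, and the group induced on it is $(3h^3)!$-bounded.*

*Proof* At every stage, $\Gamma$ permutes the classes. Consider the kernel of this action. Initially it is $\Gamma$, and color refinement does not change it. A splitting step replaces it by a normal subgroup, and the quotient embeds in a product of symmetric groups of degree at most $3h^3$. The final kernel fixes $\operatorname{cl}(U)$ pointwise. □

Let $\mathcal A_w$ be the family of all vertex sets of size at most $w$.

**Lemma 6** *For every $h$ there is a constant $c_h$ with the following property. Let $b$ be a connected $h$-restricted graph with $2\le|V(b)|\le n$. Let $X\subseteq V(b)$ and $\nu=\nu(\operatorname{Aut}(b),X)$. Then $V(b)$ is $(\mathcal A_w,X)$-reducible for every $w\ge c_h\log^2(n\nu)$. If $b$ is subcubic, then $w\ge c_h\log(n\nu)$ suffices.*

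*Proof* We show by induction on $|Z|$ that every connected set $Z$ with $|\partial Z|<h$ is reducible. Choose $v\in Z$, and put $U=\partial Z\cup\{v\}$ and $D=\operatorname{cl}(U)$. Let $\Gamma$ be the pointwise stabilizer of $U$. Its index in $\operatorname{Aut}(b)$ is at most $n^h$, so $\nu(\Gamma,X)\le n^h\nu$.

For $x\in D$, put $\pi(x)=\{x\}$. For $x\notin D$, put $\pi(x)=\partial W$, where $W$ is the component of $b-D$ containing $x$. By Proposition 5, each $\pi(x)$ is a subset of $D$ of size less than $h$. Let
$$\Omega=\{\pi(x):x\in V(b)\},\qquad X'=\{\pi(x):x\in X\}.$$
The map $\pi$ commutes with $\Gamma$. By Lemma 5, the group induced on $\Omega$ is $(3h^3)!$-bounded. Every subset of $X'$ is the image of a subset of $X$, and equivalent subsets have equivalent images. Hence $\nu(\Gamma,X')\le n^h\nu$. Since $|\Omega|\le n$, Lemma 4(2) gives $|X'|=O(\log^2(n\nu))$. Therefore, for a suitable $c_h$, the set
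$$A=U\cup\bigcup_{x\in X}\pi(x)\subseteq D$$
has size at most $c_h\log^2(n\nu)$. It contains $\partial Z$ and meets $Z$.

Consider a component $Z_1$ of $b[Z\setminus A]$. If it misses $X$, it is reducible. Suppose that it contains some $x\in X$. Then $x\notin D$, because $X\cap D\subseteq A$. The component $W$ of $b-D$ containing $x$ is disjoint from $A$ and has $\partial W\subseteq A$. So $W$ and $Z_1$ are both the component of $x$ in $b-A$. Thus $|\partial Z_1|<h$, and $Z_1$ is reducible by induction.

Now let $b$ be subcubic, and let $\Gamma$ be the pointwise stabilizer of two adjacent vertices. An automorphism of odd order that fixes a vertex and one of its neighbors fixes all its neighbors. By connectivity, $\Gamma$ is a 2-group, as is well known (see Luks 1982). Its index is at most $n^2$, so Lemma 4(1) gives $|X|\le14\ln(n^2\nu)$. If $X\ne\emptyset$, take $A=X$ in Definition 2. □

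## 5 Pattern enumeration algorithms

### 5.1 A polynomial delay algorithm

**Theorem 2** *If $\mathcal C$ excludes a minor, then FBP$[\mathcal C]$ is solvable with polynomial delay in polynomial space.*

*Proof* We use reverse search (Avis and Fukuda 1996). Let $q$ be a frequent pattern with more than one vertex. Among the patterns of which $q$ is an extension, call the one with the least canonical string its *parent*. By Propositions 1 and 2, the parent exists, is frequent, and is computable in polynomial time. The isomorphism types of frequent patterns thus form a forest of depth less than $n$, whose roots are single vertices.

A frequent pattern $p$ has polynomially many extensions. To find its children, generate the extensions, keep those that are frequent and have parent $p$, and remove duplicates. This takes polynomial time by Theorem 1 and Proposition 2. A preorder traversal of the forest has polynomial delay and uses polynomial space. □

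### 5.2 An incremental quasi-polynomial algorithm

The next lemma connects Sect. 4 with the number of patterns already output.

**Lemma 7** *Let $p$ be a frequent pattern, and suppose that fewer than $j$ frequent patterns have fewer bicomponents than $p$. Let $b$ be a block of $p$, and let $X\subseteq V(b)$ consist of cutpoints of $p$ and at most one other vertex. Then*
$$\nu(\operatorname{Aut}(b),X)\le(n+1)(n+j+1).$$

*Proof* Let $X_0$ be the set of cutpoints of $p$ in $b$. For each $x\in X_0$, fix a bicomponent $b_x\ne b$ containing $x$. For $Y\subseteq X_0$, let $p_Y$ be the union of $b$ and all $b_x$ with $x\in Y$. It is frequent by Proposition 1, and it either equals $p$ or has fewer bicomponents. So the patterns $p_Y$ have at most $j$ isomorphism types.

If $|Y|\ge2$, then $b$ is the only bicomponent of $p_Y$ with more than one cutpoint, and its cutpoints form the set $Y$. An isomorphism $p_Y\to p_{Y'}$ therefore restricts to an automorphism of $b$ that maps $Y$ onto $Y'$. There are at most $n+1$ sets of size at most one, so $\nu(\operatorname{Aut}(b),X_0)\le n+j+1$.

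Choose one representative from each of these classes. Every subset of $X$ is mapped by some automorphism onto a representative, or onto a representative with one vertex of $b$ added. This gives the factor $n+1$. □

Put $\nu_j=(n+1)(n+j+1)$ and $w_j=\lceil c_h\log^2(n\nu_j)\rceil$. For subcubic blocks, use $w_j=\lceil c_h\log(n\nu_j)\rceil$ instead. The algorithm in Fig. 1 is a levelwise search whose matching test becomes stronger as the output grows.

```
Algorithm ADAPTIVE-MINING;
Input: a set S of connected h-restricted graphs and a threshold t;
begin
  put the frequent one-vertex patterns into a FIFO queue;  j := 0;
  while the queue is not empty do begin
    remove the first pattern p;  output p;  j := j + 1;
    foreach vertex u of p and extension q of p at u do
      if the canonical string of q is not yet stored then begin
        store this string;
        match q against each graph in S by Lemma 1, with root u,
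          answering each call by Lemma 2, where R is the set of all
          injective partial maps with domain size at most w_j;
        if at least t|S| matches are found then append q to the queue
      end
  end
end.
```
**Fig. 1** Enumeration for classes with an excluded topological minor

**Theorem 3** *If $\mathcal C$ excludes a topological minor, then FBP$[\mathcal C]$ is solvable in incremental time $2^{O(\log^3x)}$. If all graphs in $\mathcal C$ are subcubic, it is solvable in incremental time $2^{O(\log^2x)}$.*

*Proof* Patterns leave the queue in nondecreasing order of their numbers of bicomponents, and none enters it twice. We show by induction on $j$ that all matching tests in round $j$ are correct.

Let $p$ be the $j$th output. Every frequent pattern with fewer bicomponents than $p$ has already been output. Otherwise, take a counterexample with the fewest bicomponents. By Proposition 1, it is a single vertex or an extension of an earlier output. The earlier tests were correct, so it entered the queue, and it must have left before $p$. This is a contradiction. Hence Lemma 7 applies to $p$ and $j$.

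Consider a call $(b,B,X,L)$ made for an extension $q$ of $p$ at $u$. Every cutpoint of $q$ other than $u$ is a cutpoint of $p$. If $b$ is a block of $p$, Lemmas 1 and 7 give $\nu(\operatorname{Aut}(b),X)\le\nu_j$. If $b$ is the new block, then $X\subseteq\{u\}$ and the same bound holds. By Lemma 6, $V(b)$ is $(\mathcal A_{w_j},X)$-reducible. So Lemma 2 answers the call correctly, which completes the induction.

By Proposition 1, the algorithm outputs exactly the frequent patterns. In round $j$ we have $|R|=n^{O(w_j)}$. If the strings are stored in a trie, the first $j$ rounds therefore take time $j\cdot n^{O(w_j)}$. This is $2^{O(\log^3(n+j))}$ in general, and $2^{O(\log^2(n+j))}$ in the subcubic case. □

## 6 Lower bounds and the classification

We use ETH in the following form: for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$. This is equivalent to the usual form by the sparsification lemma (Impagliazzo et al. 2001). All instances below have one vertex label, one edge label, at most two graphs, and threshold 1. As in the known lower bound for frequent subgraphs (see Horváth and Ramon 2010), one graph keeps the output small and the other encodes a hard problem.

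### 6.1 Databases of two graphs

For a graph $B$ and a set $X\subseteq V(B)$, let $B^X$ be $B$ with one pendant edge $xx'$ attached at each $x\in X$.

**Lemma 8** *Let $B$ be biconnected with at least five vertices, and let $X,Y\subseteq V(B)$. Let $\mu$ be the number of maps $V(B)\to\{0,1,2\}$ that vanish outside $X$, counted up to automorphisms of $B$. For $S=\{B^X,B^Y\}$ and $t=1$, we have $N\le\mu+O(1)$. Moreover, a frequent pattern with $|V(B)|+|X|$ vertices exists if and only if some automorphism of $B$ maps $X$ into $Y$.*

*Proof* Let $p$ match $B^X$, and identify the result of the substitution with $B^X$. Every block of this result is a block of $p$ or lies in one substituted graph.

Suppose that $B$ lies in the graph substituted for one variable. A vertex of $p$ other than a port of this variable lies outside that graph. So it is a pendant vertex $x'$, and its neighbor $x$ is a port. Thus $p$ has at most four vertices, and there are $O(1)$ such patterns.

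Otherwise $B$ is a block of $p$, and the other vertices of $p$ are pendant vertices $x'$. A bridge or bridge variable at $x'$ becomes a connected graph with no edge of $B$, so its other end is $x$. Hence $p$ is determined by recording, for each $x\in X$, whether $xx'$ is absent, a bridge, or a bridge variable. Records related by an automorphism of $B$ give isomorphic patterns. This proves the bound on $N$.

A frequent pattern with $|V(B)|+|X|$ vertices is of the second kind, and every $x\in X$ is a cutpoint of it. A match with $B^Y$ maps $B$ onto $B$ and cutpoints to cutpoints, so it maps $X$ into $Y$. Conversely, if an automorphism maps $X$ into $Y$, then $B^X$, regarded as a pattern, matches both graphs. □

**Theorem 4** *Let $\mathcal C$ be the class of all graphs. FBP$[\mathcal C]$ cannot be solved in total time $s^{O(1)}$ unless P = NP, nor in total time $2^{s^{o(1)}}$ unless ETH fails.*

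*Proof* It is NP-complete to decide whether a graph $H$ on $3k$ vertices, with $k\ge2$, contains $k$ vertex-disjoint triangles (Garey and Johnson 1979). Let $B$ be the complete graph on $V(H)$ with every edge subdivided once. Its automorphisms correspond to the permutations of $V(H)$. Let $X$ consist of the subdivision vertices of $k$ fixed disjoint triangles of the complete graph, and let $Y$ consist of those of the edges of $H$. An automorphism maps $X$ into $Y$ exactly when $H$ is a yes-instance.

There are ten multisets of three elements of $\{0,1,2\}$. Up to automorphisms, a map in Lemma 8 is determined by the number of triangles carrying each multiset. Hence $\mu\le(k+1)^{10}$ and $s=k^{O(1)}$. By Lemma 8, inspecting the output decides the instance $H$. The two running times would therefore solve an NP-complete problem in time $k^{O(1)}$ and $2^{k^{o(1)}}$, respectively. □

### 6.2 Subcubic graphs

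Lubiw (1981) and Klavík et al. (2021) encode truth assignments by automorphisms. We use the same idea, but let a single constrained vertex check a whole group of clauses.

**Lemma 9** *Given a 3-CNF formula $\Phi$ with $m$ clauses and an integer $g\ge1$, one can construct the following in time polynomial in $m2^g$:*

- *a biconnected subcubic graph $B$ with at least five and at most $O(mg8^g)$ vertices, and*
- *sets $X,Y$ of vertices of degree 2, with $|X|=\lceil m/g\rceil$.*

*The formula $\Phi$ is satisfiable if and only if some automorphism of $B$ maps $X$ into $Y$.*

*Proof* Divide the clauses into $k=\lceil m/g\rceil$ groups of size at most $g$. Let $V_i$ be the set of Boolean variables in group $i$, so that $|V_i|\le3g$.

*Step 1: the base graph.* Form a cycle through the following nodes, in this order:

- a node $z$;
- for each $i$, a node $c_i$ followed by nodes $u_{i,x}$ for $x\in V_i$;
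- a node $z'$;
- for each Boolean variable $x$, nodes $v_{x,i}$ for those $i$ with $x\in V_i$.

Add the chords $u_{i,x}v_{x,i}$. Assign to the nodes the sets
$$I(z)=I(z')=\emptyset,\qquad I(c_i)=I(u_{i,x})=V_i,\qquad I(v_{x,i})=\{x\}.$$
Now subdivide every edge $qq'$ and assign sets to the new nodes as follows. Starting from $I(q)$, remove one element at a time until $I(q)\cap I(q')$ is reached. Repeat this set twice, and then add one element at a time until $I(q')$ is reached.

The resulting graph $Q$ has $O(mg)$ nodes. It is biconnected, subcubic and triangle-free, and it has two further properties.

(a) The sets of adjacent nodes are nested and differ in at most one element. A subdivision node has at most one neighbor with a strictly larger set, and an original node has none.

(b) For each $x$, the nodes $q$ with $x\in I(q)$ induce a connected subgraph.

Property (b) holds before subdivision, because the chords join the segment of nodes $v_{x,i}$ to the segments of all groups containing $x$. The subdivision preserves it.

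*Step 2: the graph of assignments.* Let $H$ have the vertices $(q,\alpha)$ with $q\in V(Q)$ and $\alpha\in\{0,1\}^{I(q)}$. We say that $(q,\alpha)$ lies *over* $q$. Join $(q,\alpha)$ and $(q',\alpha')$ if $qq'\in E(Q)$ and the two assignments agree on $I(q)\cap I(q')$. Then $H$ is triangle-free. By (a), it is subcubic, and the vertices over each $c_i$ have degree 2.

For a total assignment $\alpha$, the vertices $(q,\alpha|_{I(q)})$ span a copy of $Q$. These copies cover $V(H)$, and all of them contain the two vertices over $z$ and $z'$. Hence $H$ is biconnected. Adding a total assignment, modulo 2, to all second coordinates is an automorphism of $H$.

*Step 3: removing unwanted automorphisms.* Color the edges of $Q$ properly with $1,\dots,5$ by the greedy method, and then recolor the two edges at $z$ with 6 and 7. The edges of $H$ inherit these colors.

A color-preserving automorphism $\gamma$ of $H$ fixes the vertex over $z$, since no other vertex meets both 6 and 7. Suppose that $w$ and $\gamma(w)$ lie over the same node $q$, and let $ww'$ be an edge. Only one edge of $Q$ at $q$ has the color of $ww'$, so $w'$ and $\gamma(w')$ lie over the same node. By connectivity, $\gamma$ keeps every vertex over its node.

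A *diamond* is $K_4$ minus an edge. Obtain $B$ by replacing each edge of $H$ of color $d$ by a chain of $d$ diamonds. The diamonds are joined to one another, and to the two ends, by edges at their vertices of degree 2. The graph $B$ is biconnected and subcubic, and has the stated size. The vertices of $H$ keep their degrees, and they are exactly the vertices of $B$ that lie in no triangle. Thus every automorphism of $B$ restricts to a color-preserving automorphism of $H$, and every such automorphism extends to $B$.

*Step 4: the two sets.* Put
$$X=\{(c_i,0):1\le i\le k\},\qquad Y=\{(c_i,\alpha):1\le i\le k,\ \alpha\text{ satisfies group }i\}.$$
Adding a satisfying assignment maps $X$ into $Y$. Conversely, let $\gamma$ map $X$ into $Y$, and write $\gamma(q,0)=(q,\alpha_q)$. For adjacent nodes $q$ and $q'$, the assignments $\alpha_q$ and $\alpha_{q'}$ agree on their common variables. By (b), all $\alpha_q$ are restrictions of one total assignment. This assignment satisfies every group. □

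For $g=1$, the pattern $B^X$ and the graph $B^Y$ show that matching is NP-hard for subcubic graphs.

**Theorem 5** *Let $\mathcal C$ contain all subcubic graphs. Under ETH, FBP$[\mathcal C]$ can be solved neither in total time $2^{o(\log^2s)}$ nor in total time $s^{O(1)}2^{o(n)}$. In particular, it cannot be solved with delay $2^{o(n)}$.*

*Proof* Lemmas 8 and 9 turn $\Phi$ into a subcubic database with
$$n=O(mg8^g),\qquad N\le3^{\lceil m/g\rceil}+O(1),$$
whose frequent patterns reveal whether $\Phi$ is satisfiable. For $g=\lceil\sqrt m\rceil$ we have $\log s=O(\sqrt m)$. Total time $2^{o(\log^2s)}$ would then decide $\Phi$ in time $2^{o(m)}$.

Suppose next that total time $s^c2^{o(n)}$ is possible. Choose a constant $g$ with $3^{c/g}\le2^{\delta/2}$. Then $n=O(m)$, and $\Phi$ is decided in time $2^{\delta m/2+o(m)}$, contrary to ETH. Finally, delay $2^{o(n)}$ implies total time $(N+1)2^{o(n)}$. □

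### 6.3 The trichotomy

**Theorem 6** *Let $\mathcal C$ be closed under topological minors. Exactly one of the following cases holds.*

1. *$\mathcal C$ omits a subcubic graph. Then FBP$[\mathcal C]$ is solvable with polynomial delay in polynomial space.*
2. *$\mathcal C$ contains all subcubic graphs but not all graphs. Then FBP$[\mathcal C]$ is solvable in incremental time $2^{O(\log^3x)}$. Under ETH, it admits neither total time $2^{o(\log^2s)}$ nor delay $2^{o(n)}$. For the class of subcubic graphs, total time $2^{O(\log^2s)}$ is attained.*
3. *$\mathcal C$ contains all graphs. Then, under ETH, FBP$[\mathcal C]$ does not admit total time $2^{s^{o(1)}}$.*

*Proof* A graph omitted by $\mathcal C$ is not a topological minor of any member of $\mathcal C$. A subcubic graph is a minor of another graph only if it is a topological minor of it (Diestel 2017, Sect. 1.7). So $\mathcal C$ excludes a minor in case 1, and Theorem 2 applies. Case 2 follows from Theorems 3 and 5, and case 3 from Theorem 4. □

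## 7 Conclusion and future work

We have classified frequent bp-graph pattern mining for all classes closed under topological minors. Under ETH, output polynomial time is possible exactly when the class excludes a minor, and then polynomial delay is possible too. Output quasi-polynomial time is possible exactly when the class omits at least one graph. In particular, databases of bounded degree can be mined in incremental quasi-polynomial time, although matching is NP-hard for them.

One quantitative gap remains. In case 2 of Theorem 6, we have determined the power of the logarithm only for subcubic graphs. Already for maximum degree 4, it lies between 2 and 3. A bound $|X|=O(\log(|\Omega|\nu))$ in Lemma 4(2) would close the gap, but we do not know whether such a bound holds. Our algorithms also have large exponents, and we have not implemented them. Whether the adaptive matching test of Fig. 1 is useful on chemical data is a question for experiments.
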